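# Strategyproof Classification of Realizable Data: Near-Optimal Where Random Dictators Are Worst

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested agents label a shared set of points, and a mechanism must choose one classifier from a given class, without payments. Meir, Procaccia and Rosenschein [2009] showed that a random dictator is a strategyproof 3-approximation, and a 2-approximation when each agent's labels are realizable in the class.

For realizable agents we give a mechanism that is exactly strategyproof in expectation, for every concept class. It samples three agents, weights them by the sides of a random triangle, and minimizes their weighted error. Its ratio is always below 2. Moreover, on a dataset where the random dictator has ratio $2(1-\rho)$, ours has ratio $1+O(\rho\log(1/\rho))$, and this is optimal up to the logarithm. For three realizable agents of equal weight we reduce the worst-case ratio from $4/3$ to $8/7$, a result that extends to facility location in every compact metric space.

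For arbitrary labels the constant 3 is known to be optimal. We show that if an agent is allowed to gain at most $\varepsilon$ by lying, then $n$ agents of equal weight admit ratio $1+1/(8n\varepsilon-1)$ whenever $8n\varepsilon>1$, for every concept class.

## 1 Introduction

When a classifier is trained on labels supplied by the people it will serve, those people may distort their labels to move the result toward their own views. A mechanism is *strategyproof* (SP) if such distortion never pays. We study SP mechanisms without payments under *shared inputs*: all agents care about the same points, but may label them differently. The output must belong to a prescribed concept class, and its average error is compared with that of the best concept.

**Previous work on strategyproof classification.** Meir et al. [2009] analyzed the *weighted random dictator* (WRD), which draws an agent according to the agents' weights and returns her favorite concept. Its ratio is 3 in general. The ratio is 2 on *individually realizable* data, where each agent's labels agree with some concept. With $n$ equal weights the bounds are $3-2/n$ and $2-2/n$. Meir, Almagor, Michaely and Rosenschein [2011] proved that $3-2/n$ is optimal for general data, and attained it for arbitrary weights by changing the distribution of the dictator; see also Meir et al. [2012]. Under exact strategyproofness, then, the realizable case is the one left to improve.

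**Where dictators fail: an example.** Suppose several managers agree on a mail filter, except that each has a few personal exceptions that nobody else shares. The common filter is optimal. A dictator imposes her exceptions on everyone, which nearly doubles the error. No rule that selects one of the reported filters does better. Pointwise majority would solve this example, but in general it produces a labeling outside the concept class.

Every bad dataset for WRD resembles this one. Let the *overlap* $\rho$ be the probability that one agent's objection to the optimal concept is shared by a second, randomly drawn agent. On realizable data the ratio of WRD is exactly $2(1-\rho)$, so it approaches 2 precisely when $\rho$ approaches 0.

**Overview of our results.** We introduce the *Random Triangle* mechanism, which is SP in expectation for realizable agents. The following hold on individually realizable data.

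- For every concept class and all weights, its ratio is at most $1+\min\{1-\rho/2,\ 3\rho(3+\ln(1/\rho))\}$. With $n\ge3$ equal weights, sampling without replacement multiplies the excess over 1 by $1-2/n$ (Theorem 2.1). Thus the bounds 2 and $2-2/n$ are strictly improved, and the ratio tends to 1 on the datasets that make those bounds tight.
- For three agents of equal weight its ratio is at most $8/7$ (Theorem 2.2).
- No SP mechanism guarantees $1+o(\rho)$ for every concept class (Theorem 2.3).

These gains have a price. WRD is truthful for every outcome of its coins and for all labels, whereas our mechanism is truthful in expectation and for realizable agents.

For arbitrary labels we relax strategyproofness by allowing a gain of at most $\varepsilon$. If the largest weight $w_{\max}$ is below $8\varepsilon$, we obtain ratio $(1-w_{\max}/(8\varepsilon))^{-1}$ for every class (Theorem 2.8). For equal weights and $1/(2n)\le\varepsilon\le1/12$, with $n$ divisible by 6, the excess over 1 is optimal up to a constant factor (Theorem 2.9). When weights are small, this also improves the learning guarantee of Meir et al. [2009] under their own $\varepsilon$-truthfulness assumption (Section 3).

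**Related work.** The realizable problem is a case of facility location in a metric space, where the random dictator again has ratio $2-2/n$ [Alon et al., 2009]. The closest work is that of Meir [2019] on three agents. He gave an SP mechanism that dominates the random dictator but has the same worst-case ratio of $4/3$. He computed a lower bound of $13/12$ on a particular graph, and asked whether $4/3$ is tight. Theorem 2.2 shows that it is not. Rogowski and Dziubiński [2026] certified three-agent ratios of 1.10747 on the cycle and 1.2028 on the equal-path theta graph. Our bound is weaker than the first and stronger than the second, and it holds on all compact metric graphs.

Aggregating random triples of agents has been studied for deliberation on median graphs [Goel and Lee, 2016; Fain et al., 2017], where the median of three points is always feasible. Our incentive proof is the argument of Groves [1973], with weights chosen so that the payment is constant in expectation. The change of variables in Lemma 2.4 is due to Passare [2008], who used it to sum $\sum 1/k^2$.

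Approximate truthfulness through insensitivity to a single report goes back to McSherry and Talwar [2007]; see also Birrell and Pass [2011] and Nissim et al. [2012]. The error bounds of that approach grow with the number of outcomes. Theorem 2.8 avoids this dependence by using the stability of quadratic regularization, a standard idea in learning theory [Bousquet and Elisseeff, 2002].

## 2 The Decision-Theoretic Setting

There are $m$ shared input points, so a labeling is a vector in $\{0,1\}^m$. We identify the concept class $\mathcal C$ with the set of labelings it induces. For a set $A$ of input points, $|A|$ denotes its size divided by $m$. The distance $d(y,c)$ is the fraction of points on which $y$ and $c$ differ.

Agent $i\in\{1,\dots,n\}$ has a private labeling $Y_i$ and a public weight $w_i>0$, with $\sum_iw_i=1$. Her *risk* under $c$ is $d(Y_i,c)$, and the *global risk* is
$$R(c)=\sum_i w_i\,d(Y_i,c).$$
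Fix $c^*\in\mathcal C$ minimizing $R$, and put $\mathrm{OPT}=R(c^*)$.

A mechanism maps reported labelings to a random $\hat c\in\mathcal C$. Its *ratio* on a dataset is $\mathbb E R(\hat c)/\mathrm{OPT}$ under truthful reports. Agent $i$ is *realizable* if $Y_i\in\mathcal C$, and a dataset is *individually realizable* if all its agents are. A mechanism is *SP for realizable agents* if no such agent can lower her expected risk by misreporting, whatever the others report.

### 2.1 The Random Triangle Mechanism

We use two ways of sampling an ordered triple of agents, each with an associated constant $\sigma$.

- *Independent sampling*, for arbitrary weights: three independent draws from $w$. Here $\sigma=1$.
- *Distinct sampling*, for $n\ge3$ equal weights: three uniform draws without replacement. Here $\sigma=1-2/n$.

**Mechanism 1** (Random Triangle).

1. Replace any report outside $\mathcal C$ by a nearest concept. Sample three agents, and let $y_1,y_2,y_3$ be their reports.
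2. Independently, draw $(\alpha_1,\alpha_2,\alpha_3)$ uniformly among positive triples with sum $\pi$. Put $\theta_i=\sin\alpha_i/\sum_j\sin\alpha_j$.
3. Return a concept $\hat c\in\mathcal C$ minimizing $\sum_{i=1}^3\theta_i\,d(y_i,c)$, breaking ties by a fixed order.

The $\theta_i$ are the sides of a triangle with perimeter 1 and angles $\alpha_i$. Each is below $1/2$, so none of the three positions is a dictator.

Consider an individually realizable dataset. If $\mathrm{OPT}=0$, all agents report $c^*$ and the mechanism returns it, so assume $\mathrm{OPT}>0$. Define the *overlap*, for the sampling scheme in use, by
$$\mathbb E\,d(y_1,y_2)=2(1-\rho)\,\mathrm{OPT}.\tag{1}$$
Equivalently, $\rho\cdot\mathrm{OPT}$ is the expected fraction of points on which both $y_1$ and $y_2$ differ from $c^*$. In particular, if at every point the agents who disagree with $c^*$ have total weight at most $q$, then $\rho\le q$.

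The risk of WRD is $\sum_{i,j}w_iw_jd(Y_i,Y_j)$. Under either scheme its ratio is therefore exactly $(1+\sigma)(1-\rho)$, and the guarantee of Meir et al. [2009] is $1+\sigma$. Our main theorem replaces it by the following.

**Theorem 2.1.** *For every concept class and either sampling scheme, Mechanism 1 is SP for realizable agents. On an individually realizable dataset with overlap $\rho$, its ratio is at most*
$$1+\sigma\cdot\min\Big\{1-\frac\rho2,\ \ 3\rho\Big(3+\ln\frac1\rho\Big)\Big\},$$
*where the second term is read as $0$ when $\rho=0$.*

Splitting at $\rho=1/20$ shows that the minimum never exceeds $39/40$, so the improvement over $1+\sigma$ is also uniform in $\rho$.

**Theorem 2.2.** *For three realizable agents of equal weight and every concept class, Mechanism 1 with distinct sampling has ratio at most $8/7$. Both this bound and strategyproofness remain valid if $(\mathcal C,d)$ is any compact metric space, reports lie in $\mathcal C$, and ties are broken measurably.*

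**Theorem 2.3.** *Let $n$ be a multiple of 3, let the weights be equal, and let $0<\rho_0\le1/7$. There are an input set and a concept class for which every mechanism that is SP for realizable agents has ratio at least $1+\rho_0/40$ on some individually realizable dataset whose overlap, under distinct sampling, is at most $\rho_0$.*

### 2.2 Strategyproofness

Throughout, $\{i,j,k\}=\{1,2,3\}$ when the indices refer to positions in the triple. Put
$$t_i=1-2\theta_i=\theta_j+\theta_k-\theta_i,\qquad \phi_i=\frac{\theta_i}{\theta_2+\theta_3},\qquad H=\sum_i\frac1{\theta_i}.$$
The $t_i$ are positive and sum to 1, and their law is invariant under permutations.

**Lemma 2.4.** *(a) Given $\phi_2$, and hence $\phi_3=1-\phi_2$, the variable $\phi_1$ has density proportional to $1/\phi_1$ on the interval $(|\phi_2-\phi_3|,1)$.*

*(b) The pair $(t_1,t_2)$ has density $4\big/\big(\pi^2\prod_i(1-t_i)\big)$ on the simplex.*

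*Proof.* The map
$$(\alpha_1,\alpha_2)\mapsto\big(\ln(\theta_1/\theta_3),\ \ln(\theta_2/\theta_3)\big)$$
is a bijection onto the log-ratios of triples satisfying the strict triangle inequalities. With $b_i=\cot\alpha_i$, its Jacobian is
$$(b_1+b_3)(b_2+b_3)-b_3^2=b_1b_2+b_1b_3+b_2b_3=1,$$
because the angles sum to $\pi$. The log-ratios are thus uniform on their range, with density $2/\pi^2$. This gives (a).

The Jacobian of the log-ratios with respect to $(\theta_1,\theta_2)$, where $\theta_3=1-\theta_1-\theta_2$, is $1/(\theta_1\theta_2\theta_3)$. Substituting $\theta_i=(1-t_i)/2$ gives (b). ∎

For $e\in\mathbb R^3$ write $g_i(e)=e_j+e_k-e_i$. Then $t\cdot e=\sum_i\theta_ig_i(e)$ and $\sum_ig_i(e)=\sum_ie_i$. The next identity underlies both the incentive proof and the approximation bounds.

**Lemma 2.5.** *Let $K\subset[0,\infty)^3$ be compact and meet each coordinate axis. Let $\eta=\min_{e\in K}t\cdot e$, and let $\hat e$ be a measurable choice of minimizer. Then*
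$$\mathbb E[g_1(\hat e)\mid\phi_2]=\mathbb E[\eta/\theta_1\mid\phi_2]\tag{2}$$
*and*
$$\mathbb E[\hat e_1+\hat e_2+\hat e_3]=\mathbb E[\eta H].\tag{3}$$

*Proof.* Fix $\phi_2\ne1/2$. On $J=[\,|\phi_2-\phi_3|,1]$ define
$$h(z)=\min_{e\in K}\{zg_1(e)+\phi_2g_2(e)+\phi_3g_3(e)\}.$$
This function is concave and Lipschitz. Wherever it is differentiable, $h'(\phi_1)=g_1(\hat e)$. Also $h(\phi_1)/\phi_1=\eta/\theta_1$.

At either endpoint of $J$, one of the $t_i$ is zero and the others are nonnegative. Since $K$ meets the corresponding axis, $h$ vanishes there. Integration by parts gives
$$\int_Jh'(z)\,\frac{dz}z=\int_J\frac{h(z)}z\,\frac{dz}z,$$
which is (2) by Lemma 2.4(a). By symmetry, $\mathbb E g_i(\hat e)=\mathbb E[\eta/\theta_i]$ for each $i$. Summing gives (3). ∎

Given $y_1,y_2,y_3\in\mathcal C$, define
$$a_i=\frac{d(y_i,y_j)+d(y_i,y_k)-d(y_j,y_k)}2,\qquad e_i(c)=\frac{d(y_j,c)+d(y_k,c)-d(y_j,y_k)}2 .$$
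These are nonnegative by the triangle inequality, and direct substitution gives
$$g_i(e(c))=d(y_i,c)-a_i.\tag{4}$$
Hence Mechanism 1 minimizes $t\cdot e(c)$. Moreover, $e(y_i)$ is $a_i$ times the $i$-th unit vector. So Lemma 2.5 applies to $K=\{e(c):c\in\mathcal C\}$ and $\hat e=e(\hat c)$.

**Lemma 2.6.** *Mechanism 1 is SP for realizable agents.*

*Proof.* Fix the sampled identities. An unsampled agent has no influence. An agent sampled at least twice holds more than half of the $\theta$-weight. By the triangle inequality her report is then returned, so truth gives her risk zero.

By symmetry, it remains to consider an agent who occupies position 1 only. Fix $y_2,y_3$ and set
$$P(c)=\frac{\phi_2\,d(y_2,c)+\phi_3\,d(y_3,c)}{\phi_1}.$$
For any report $y_1\in\mathcal C$, the output minimizes $d(y_1,c)+P(c)$. Subtracting the left side of (2) from the right side gives
$$\mathbb E\Big[\frac{\phi_2g_2(\hat e)+\phi_3g_3(\hat e)}{\phi_1}\ \Big|\ \phi_2\Big]=0.$$
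By (4), this says
$$\mathbb E[P(\hat c)\mid\phi_2]=(\phi_2a_2+\phi_3a_3)\,\mathbb E[1/\phi_1\mid\phi_2].$$

Now condition only on $\Delta=|\phi_2-\phi_3|$, which is positive almost surely. The two orders of $\phi_2,\phi_3$ are equally likely, and they give the same law for $\phi_1$. Since $a_2+a_3=d(y_2,y_3)$,
$$\mathbb E[P(\hat c)\mid\Delta]=\tfrac12\,d(y_2,y_3)\,\mathbb E[1/\phi_1\mid\Delta].\tag{5}$$
The right side is finite and *does not depend on $y_1$*.

Let $Y\in\mathcal C$ be the agent's true labeling. Let $\hat c$ and $\hat c'$ be the outputs under truth and under a lie, for the same $\theta$. Then
$$d(Y,\hat c)+P(\hat c)\le d(Y,\hat c')+P(\hat c').$$
Take expectations given $\Delta$. By (5) the two $P$-terms cancel. Averaging over $\Delta$ gives $\mathbb E\,d(Y,\hat c)\le\mathbb E\,d(Y,\hat c')$. ∎

### 2.3 Approximation Bounds

Let $t_{\min}=\min_it_i$, and for $x\ge0$ define $f(x)=\mathbb E[\min(x,t_{\min})\,H]$.

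**Lemma 2.7.** *Let $\kappa=27/(4\pi^2)$.*

*(a) For $0\le x\le1/3$ we have $f(x)\le1-\kappa(1-3x)^3$, and for $x\ge1/3$ we have $f(x)=1$.*

*(b) For $0<x\le1$ we have $f(x)\le3x(2+\ln(1/x))$.*

*(c) On an individually realizable dataset,*
$$\mathbb E\sum_ie_i(\hat c)\le(1-\rho)\,f\Big(\frac\rho{1-\rho}\Big)\,\mathrm{OPT}\le f(\rho)\,\mathrm{OPT}.$$

*Proof.* Apply (3) to the set consisting of $(x,x,x)$ and the three unit vectors. This gives
$$f(x)=1-(1-3x)\Pr[t_{\min}>x].$$
The probability is zero for $x\ge1/3$. For smaller $x$, the region $t_{\min}>x$ has area $(1-3x)^2/2$. The density in Lemma 2.4(b) is at least $27/(2\pi^2)$, since $\prod_i(1-t_i)\le8/27$. This proves (a).

Integrating out $t_2$ shows that $t_1$ has density $8\ln(1/z)/(\pi^2(1-z^2))$ at $z\in(0,1)$. For $x\le1/3$, a union bound gives
$$f(x)\le3x+\Pr[t_{\min}\le x]\le3x+\frac{27}{\pi^2}\,x\Big(1+\ln\frac1x\Big).$$
As $27/\pi^2<3$, this proves (b) in that range. For $x>1/3$ use $f(x)=1\le3x$.

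For (c), equation (1) gives $\mathbb E\,a_i=(1-\rho)\mathrm{OPT}$ and $\mathbb E\,e_i(c^*)=\rho\,\mathrm{OPT}$. We always have $\eta\le t\cdot e(c^*)$, and $\eta\le t_ia_i$ for each $i$. The triple is independent of $t$, so
$$\mathbb E[\eta\mid t]\le\min\{\rho,\ (1-\rho)t_{\min}\}\,\mathrm{OPT}.$$
Substituting in (3) gives the first inequality. Replacing $(1-\rho)t_{\min}$ by $t_{\min}$ gives the second. ∎

*Proof of Theorem 2.2.* All three agents are sampled, so (4) gives $3R(\hat c)=\sum_ia_i+\sum_ie_i(\hat c)$. Put $x=\rho/(1-\rho)$. By Lemma 2.7(c), the ratio is at most $(3+f(x))/(3+3x)$.

This is at most 1 if $x\ge1/3$. Otherwise put $s=1-3x$. By Lemma 2.7(a) the ratio is at most $(4-\kappa s^3)/(4-s)$, which is at most $8/7$ exactly when
$$8s-7\kappa s^3\le4.$$
Over $s\ge0$, the left side has maximum $16s_0/3$, where
$$s_0^2=\frac8{21\kappa}=\frac{32\pi^2}{567}<\frac9{16}.$$
Thus the maximum is below 4.

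So far we have used only the metric axioms, compactness of $K$, and a measurable choice of minimizer. Such a choice exists in every compact metric space by the measurable maximum theorem. This proves the second assertion. ∎

With more than three agents we must also account for those who were not sampled. Here we use the Hamming structure.

*Proof of Theorem 2.1.* Strategyproofness is Lemma 2.6. Rename the labels at each point so that $c^*$ is identically 0, and put $q(x)=\sum_iw_iY_i(x)$. Then
$$\mathrm{OPT}=\frac1m\sum_xq(x),\qquad R(c)-\mathrm{OPT}=\frac1m\sum_xc(x)(1-2q(x)).$$

Let $\mu$ be the pointwise majority of $y_1,y_2,y_3$; it need not belong to $\mathcal C$. Let $A_i$ be the set of points where $y_i\neq\mu$, and let $A_0$ be the set where all three agree. These four sets partition the inputs. Let $D$ be the set where $\hat c\ne\mu$. Then
$$a_i=|A_i|,\qquad e_i(\hat c)=|D\cap A_i|+|D\cap A_0|.\tag{6}$$
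With $G(x)=(1-2q(x))(1-2\mu(x))$, we also have
$$R(\hat c)-R(\mu)=\frac1m\sum_{x\in D}G(x).$$

Everywhere $|G|\le1$. On $A_1\cup A_2\cup A_3$ both labels occur among the agents, so $|G|\le\sigma$ there. Similarly, $1-2q(x)\le\sigma$ wherever $\mu(x)=1$.

*The bound for small overlap.* Since $3\sigma\ge1$, (6) gives $R(\hat c)-R(\mu)\le\sigma\sum_ie_i(\hat c)$. A point with $\mu(x)=1$ is counted in some $e_i(c^*)$, so $R(\mu)-\mathrm{OPT}\le\sigma\sum_ie_i(c^*)$. By Lemma 2.7,
$$\mathbb E R(\hat c)-\mathrm{OPT}\le\sigma(3\rho+f(\rho))\,\mathrm{OPT}\le3\sigma\rho\Big(3+\ln\frac1\rho\Big)\mathrm{OPT}.$$
When $\rho=0$, the middle expression is zero.

*The bound $1-\rho/2$.* For distinct sampling with $n=3$, this follows from Theorem 2.2, because $1/7<\sigma/2\le\sigma(1-\rho/2)$. In all remaining cases $\sigma\ge1/2$.

Renumber the positions so that $t_1\le t_2\le t_3$. The triple is exchangeable and independent of $t$, so it keeps its law and its independence. Put $r=t_1/t_2$. Comparing $\hat c$ with $y_1$ gives $t\cdot e(\hat c)\le t_1a_1$. By (6), this is
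$$t_2|D\cap A_2|+t_3|D\cap A_3|+|D\cap A_0|\le t_1|A_1\setminus D|.$$
Multiply by $\sigma/t_2$, which is at least 1 since $t_2\le1/2$. We obtain
$$\sigma|D\cap(A_2\cup A_3)|+|D\cap A_0|\le\sigma r\,|A_1\setminus D|.$$
The left side bounds the contribution of $D\setminus A_1$ to $R(\hat c)-R(\mu)$. Therefore
$$R(\hat c)-R(\mu)\le\frac1m\sum_{x\in A_1}\max\{G(x),\sigma r\}.\tag{7}$$

By Lemma 2.4(b), the pair $(r,z)=(t_1/t_2,\,t_3/t_2)$ has density proportional to $1/((1+r)(1+z)(r+z))$ on $0<r<1<z$. Thus $r$ has a decreasing density, and is stochastically dominated by a uniform variable on $(0,1)$. For $\gamma\in[-1,1]$, writing $\gamma_+=\max(\gamma,0)$, it follows that
$$\mathbb E\max\{\gamma,r\}\le(1+\gamma_+^2)/2.\tag{8}$$

By (7), the expected excess risk is at most $\frac1m\sum_xT(x)$, where
$$T(x)=\mathbb E\big[\mu(x)(1-2q(x))+\mathbf 1[x\in A_1]\max\{G(x),\sigma r\}\big].$$
Fix a point $x$ with $0<q=q(x)<1$, and define
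$$u=\Pr[y_2(x)=1\mid y_1(x)=1],\qquad v=\Pr[y_3(x)=1\mid y_1(x)=1,\ y_2(x)=0].$$
Under independent sampling, $u=v=q$. Under distinct sampling, $u=(nq-1)/(n-1)$ and $v=(nq-1)/(n-2)$. In both cases $u\le v$ and $1-2q=\sigma(1-2v)$.

The point lies in $A_1$ when its three labels are $100$ or $011$. These patterns have probabilities $q(1-u)(1-v)$ and $q(1-u)v$. Also $\Pr[\mu(x)=1]=qu+2q(1-u)v$. Using (8),
$$\frac{T(x)}{\sigma q}\le u(1-2v)+(1-u)B(v),$$
where
$$B(v)=2v(1-2v)+\tfrac12\big[1+(1-v)(1-2v)_+^2+v(2v-1)_+^2\big].$$

For $v\le1/2$, expansion gives $B(v)=1-v/2-2v^3$. For $v\ge1/2$, we have $B(v)=\frac12+v(2v-1)(v-\frac52)\le\frac12$. So both $B(v)$ and $1-2v$ are at most $1-v/2$, and
$$T(x)\le\sigma q\,(1-u/2).$$
This also holds when $q=1$, where $u=1$ and $T(x)=-1$. Points with $q=0$ contribute nothing.

Finally, $qu$ is the probability that $y_1$ and $y_2$ both differ from $c^*$ at $x$, so its average over the points is $\rho\,\mathrm{OPT}$. Averaging the last inequality gives
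$$\mathbb ER(\hat c)-\mathrm{OPT}\le\sigma(1-\rho/2)\,\mathrm{OPT}.\qquad∎$$

### 2.4 A Lower Bound

As in the two-concept lower bounds of Meir et al. [2008], the obstacle is an agent who exaggerates a weak preference. We add a private block of points for each agent, which makes the agents realizable and the overlap small.

*Proof of Theorem 2.3.* Write $n=3N$. Let $L$ be the least positive integer with $3/(2L+3)\le\rho_0$. Then $L\ge9$ and $3/(2L+3)\ge21\rho_0/23$. In this proof distances count points without normalization.

There are three common points, and a block of $L$ further points for each agent. The class contains two *plain* concepts, which label the common points $000$ and $111$ respectively and vanish elsewhere. For each agent $i$ and each $b\in\{000,110,111\}$ it also contains the concept $(b,i)$. This concept equals $b$ on the common points, 1 on block $i$, and 0 elsewhere.

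Consider the datasets in which each agent $i$ has a labeling $(b_i,i)$. The two plain concepts have average risk $L+3/2$, so $\mathrm{OPT}\le L+3/2$. Distinct agents are at distance at least $2L$, so (1) gives $\rho\le3/(2L+3)\le\rho_0$.

Let $\beta$ be the largest value of $\mathbb ER(\hat c)-\mathrm{OPT}$ on these datasets. A concept that is not plain has risk at least $2L(1-1/n)\ge4L/3$, so its excess risk is at least $L/6$. Hence the probability $Z$ of returning such a concept is at most $6\beta/L$ on each dataset.

Let $V(c)$ be the distance from $110$ to $c$ on the common points, plus $L$ if $c$ is not plain. An agent with labeling $(110,i)$ has expected risk
$$L+\mathbb EV(\hat c)-2Lz_i,$$
where $z_i$ is the probability that the output equals 1 on block $i$.

Start with $N$ agents having $b_i=000$ and $2N$ agents having $b_i=110$. In each of $N$ steps, choose an agent with $b_i=110$ whose current $z_i$ is smallest, and change her $b_i$ to $111$. There are always more than $N$ candidates, so $z_i\le6\beta/(LN)$. Let $V_k$ be the value of $\mathbb EV(\hat c)$ after $k$ steps. Strategyproofness gives
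$$V_k-V_{k+1}\le2Lz_i\le12\beta/N,$$
and so $V_0-V_N\le12\beta$.

In the first dataset, the plain concept $111$ is worse than the plain concept $000$ by $1/3$. It therefore has probability at most $3\beta$. It has $V=1$, and all other concepts have $V\ge2$. Thus $V_0\ge2-3\beta$.

In the last dataset, the plain concept $000$ is the worse one by $1/3$. If it has probability $p$, then $\beta\ge p/3+LZ/6$. Thus
$$V_N\le1+p+(L+1)Z\le1+7\beta.$$

Together these give $1-10\beta\le12\beta$, so $\beta\ge1/22$. On some dataset the ratio is therefore at least
$$1+\frac1{22(L+3/2)}\ge1+\frac{\rho_0}{40}.\qquad∎$$

### 2.5 Arbitrary Labels

We now drop realizability. A mechanism is *$\varepsilon$-SP* if no agent, whatever her labels and the other reports, can lower her expected risk by more than $\varepsilon$ through a lie.

Use the inner product $\langle p,p'\rangle=\frac1m\sum_xp(x)p'(x)$ and its norm. If a lottery over concepts has mean $p$, then an agent with labeling $Y$ has expected risk $\langle\mathbf 1,Y\rangle+\langle p,\mathbf 1-2Y\rangle$. We write $R(p)$ for the corresponding global risk.

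**Mechanism 2** (Stretch and Project, with parameter $s>1$). Let $\bar y$ be the weighted mean of the reports, and put $z=\frac12\mathbf 1+s(\bar y-\frac12\mathbf 1)$. Let $p$ be the point of the convex hull of $\mathcal C$ nearest to $z$. Draw the output from a lottery over $\mathcal C$ with mean $p$.

**Theorem 2.8.** *Suppose $w_{\max}<8\varepsilon$. For every concept class and arbitrary labels, Mechanism 2 with $s=8\varepsilon/w_{\max}$ is $\varepsilon$-SP and has ratio at most $(1-w_{\max}/(8\varepsilon))^{-1}$.*

For example, with equal weights, a permitted gain of $1/n$ brings the ratio down to $8/7$.

*Proof.* Up to an additive constant, $\|p-z\|^2$ equals $\|p-\bar y\|^2+(s-1)R(p)$. Comparing the minimizer $p$ with $c^*$ gives
$$R(p)\le\mathrm{OPT}+\frac{\|c^*-\bar y\|^2}{s-1}\le\frac s{s-1}\,\mathrm{OPT}.$$
Here we used $\|c^*-\bar y\|^2\le\frac1m\sum_x|c^*(x)-\bar y(x)|=\mathrm{OPT}$.

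Suppose agent $i$ reports $Y'$ in place of $Y$, and put $\delta=d(Y,Y')$. This moves $z$ by $b=sw_i(Y'-Y)$, and moves its projection to some $p'$. Adding the optimality conditions of the two projections gives $\|p'-p\|^2\le\langle p'-p,b\rangle$, that is,
$$\|p'-p-b/2\|\le\|b\|/2.$$
We have $\|2Y-\mathbf 1\|=1$, $\|b\|=sw_i\sqrt\delta$ and $\langle b,2Y-\mathbf 1\rangle=-sw_i\delta$. By Cauchy–Schwarz, the agent's gain is
$$\langle p'-p,\,2Y-\mathbf 1\rangle\le\frac{sw_i}2(\sqrt\delta-\delta)\le\frac{sw_i}8\le\varepsilon.\qquad∎$$

**Theorem 2.9.** *Let $n$ be a multiple of 6, let the weights be equal, and let $1/(2n)\le\varepsilon\le1/12$. For $\mathcal C=\{000,111\}$, every $\varepsilon$-SP mechanism has ratio at least $1+1/(72n\varepsilon)$ on some dataset.*

*Proof.* Write $n=3N$. In dataset $k$, there are $N$ agents with labels $000$, $k$ with $111$, and $2N-k$ with $110$. Let $P_k$ be the probability of returning $111$. An agent with labels $110$ has risk $(2-P_k)/3$ and could report $111$. Hence $P_{k+1}\le P_k+3\varepsilon$.

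Put $h=\lfloor1/(12\varepsilon)\rfloor$, so that $1/(24\varepsilon)\le h\le N/2$. In datasets $N/2-h$ and $N/2+h$ the optimal concepts are $000$ and $111$ respectively, each by a margin of $2h/(3n)$. Between these datasets $P_k$ rises by at most $6h\varepsilon\le1/2$. So in one of them the worse concept has probability at least $1/4$. Since $\mathrm{OPT}\le1/2$, the ratio there is at least $1+h/(3n)\ge1+1/(72n\varepsilon)$. ∎

## 3 The Learning-Theoretic Setting

Now each agent labels an entire input space, and risks are measured under a common distribution $\mathcal D$. The mechanism draws $m$ independent points from $\mathcal D$ and asks every agent to label them. Here $\mathrm{OPT}=\inf_{c\in\mathcal C}R(c)$.

We adopt the *$\varepsilon$-truthfulness assumption*: agents report honestly on any sample on which lying cannot improve their true risk by more than $\varepsilon$. Under this assumption, Meir et al. [2009] obtained expected risk $3\,\mathrm{OPT}+\varepsilon$. The next bound is better whenever $w_{\max}<8\varepsilon/3$, and its leading factor tends to 1 as the weights shrink.

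**Theorem 3.1.** *Let $\mathcal C$ have finite VC dimension $\nu$, let $0<\varepsilon<1$, and suppose $w_{\max}<4\varepsilon$. Under the $\varepsilon$-truthfulness assumption, running Mechanism 2 with $s=4\varepsilon/w_{\max}$ on $m=O((\nu+\log(n/\varepsilon))/\varepsilon^2)$ sampled points gives expected risk at most*
$$\Big(1-\frac{w_{\max}}{4\varepsilon}\Big)^{-1}\mathrm{OPT}+\varepsilon.$$

*Proof.* We use the uniform convergence theorem for VC classes (see Anthony and Bartlett [1999]). For a fixed labeling, $O((\nu+\log(1/\delta))/\gamma^2)$ samples make all empirical risks $\gamma$-close to the true risks with probability at least $1-\delta$. Take $\gamma=\varepsilon/4$ and $\delta=\varepsilon/(2n)$. Then, with probability at least $1-\varepsilon/2$, this holds for all agents at once.

On that event, a lie gains at most $\varepsilon/2$ in empirical risk by Theorem 2.8, and hence at most $\varepsilon$ in true risk. The agents are therefore truthful. For any fixed $c\in\mathcal C$, the expected true risk of the output is then at most $\frac s{s-1}\hat R(c)+\varepsilon/4$, where $\hat R$ is the empirical global risk.

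Take expectations over the sample. The complementary event contributes at most $\varepsilon/2$, and $\mathbb E\hat R(c)=R(c)$. Taking the infimum over $c$ completes the proof. ∎

## 4 Discussion

For realizable agents, exact strategyproofness is compatible with real compromise in every concept class. The datasets on which a random dictator is worst can be solved almost optimally.

Several gaps remain. We do not know whether the logarithm in Theorem 2.1 is necessary. For many agents, our bound lowers the worst case over all overlaps only slightly, and we have not determined the optimal constant. Finally, the cancellation in (5) relies on one agent becoming a dictator at each end of the range of a weight. With four agents this fails when one weight tends to zero, so aggregating larger samples in this way requires a further idea.
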